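# Optimal execution with time-varying impact: well-posedness by completing squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main well-posedness results of Palmari, Lillo and Eisler for the Almgren–Chriss model with deterministic, time-varying impact. In discrete time, if the impact matrix is a B-matrix, the optimal liquidation is unique and contains no purchases. In continuous time, for positive $C^1$ coefficients, the problem is well-posed if $\sqrt\gamma\,T<\pi$. Here $T$ is the horizon and $\gamma$ is the largest decay rate of permanent impact divided by twice the smallest temporary impact. Each proof consists of one scalar estimate and one completion of squares. The continuous time argument also removes the original assumption of unique solvability, and shows that the optimal inventory is monotone if $\sqrt\gamma\,T\le\pi/2$. Neither constant can be increased.

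*Keywords:* Market impact, Optimal execution, Price manipulation, Riccati equation.

## 1. Introduction

An investor who unwinds a large position pays for the effect of her own orders on the price. In the model of Almgren and Chriss (2001), this effect has a temporary part, charged to the current trade, and a permanent part, inherited by all later trades. If the permanent coefficient falls during the day, early purchases raise the price by more than later sales lower it. A seller may then gain by buying first, which Alfonsi et al. (2012) call *transaction-triggered price manipulation*. If the fall is steep enough, no optimal strategy exists.

Palmari, Lillo and Eisler (2024), henceforth PLE, give two main criteria against these effects. The first, their Proposition 4, says that the discrete time problem has a unique and monotone solution when the impact matrix $A$ is a B-matrix. Its proof reduces the problem to deterministic strategies by Jensen's inequality and solves it with a Lagrange multiplier. It then imports two matrix theorems: the positive definiteness of symmetric B-matrices (Peña, 2001) and the inequality $A^{-1}\mathbf 1\ge0$ (Christensen, 2019).

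The second criterion, their Proposition 11, says that in continuous time the Euler–Lagrange solution is the maximizer when $\sqrt\gamma\,T<\pi$. Its proof bounds the second variation with the sharp Poincaré inequality and passes from a local to a global maximum. Unique solvability is a hypothesis, treated separately through a theorem of Keller (2018). Non-negativity of the inventory, their Proposition 12, comes from the Sturm–Picone theorem. We know of no other proofs of these propositions in the literature.

In this paper we prove both criteria, together with positivity of the inventory, without citing any of these tools. Working backwards from the horizon, we write the cost of every strategy as a constant plus squares that vanish for exactly one strategy. Existence, uniqueness and global optimality then follow at once. What has to be checked is that the backward construction does not break down. In discrete time this holds because the B-matrix inequality survives the merging of the last two trading periods. In continuous time it holds because a certain angle turns too slowly to reach $\pi$. Beyond calculus, we use only existence, uniqueness and continuous dependence for linear initial value problems.

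The general method is classical. Backward recursions for execution costs appear in Bertsimas and Lo (1998) and Huberman and Stanzl (2005). Equations of Riccati type are used by Barger and Lorig (2019) and by Ankirchner et al. (2014), whose non-negative inventory penalty corresponds here to non-decreasing permanent impact. Completing the square in a variational problem is due to Legendre and Jacobi (see Gelfand and Fomin, 1963), and the angle is that of Prüfer (1926). Our contribution is the induction that carries the B-matrix inequality through the recursion, and the observation that a single Riccati function yields all the continuous time conclusions. These include the threshold $\pi/2$ for monotonicity. PLE found this value for constant temporary and linearly decreasing permanent impact (their Example 6), and left sharper general criteria to future work.

Section 2 sets up the model and states the discrete time result. Section 3 states the continuous time results. Section 4 shows that the constants are optimal, and that an auxiliary existence criterion of PLE needs a restriction on the horizon. Section 5 concludes. The proofs are in Appendix A.

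## 2. The impact model and the execution problem

Throughout, $Q>0$ shares are to be sold. The permanent impact $\theta$ and the temporary impact $\eta$ are deterministic and positive.

**Definition 1.** An execution problem is *well-posed* if it has exactly one optimal strategy and this strategy depends continuously on $(Q,\theta,\eta)$. It is *strongly well-posed* if, in addition, the optimal strategy never buys.

In a strongly well-posed problem no strategy beats the best pure sell program, so there is no transaction-triggered price manipulation.

### 2.1. Discrete time

Let $N\ge2$. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent centered Gaussian variables, and let $(\mathcal F_k)$ be their filtration. A strategy $\xi=(\xi_1,\dots,\xi_N)$ is *admissible* if each $\xi_k$ is bounded and $\mathcal F_{k-1}$-measurable, and the inventory $\zeta_k=Q+\xi_1+\dots+\xi_k$ satisfies $\zeta_N=0$. The price and the expected cost are

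$$
S_k=S_{k-1}+\theta_k\xi_k+\varepsilon_k,\qquad
\mathcal C(\xi)=\mathbb E\Big[QS_0+\sum_{k=1}^N\xi_k(S_{k-1}+\eta_k\xi_k)\Big].
$$

The problem is to minimize $\mathcal C$ over admissible strategies, identified when they agree almost surely. The *impact matrix* $A$ has entries $A_{kk}=2\eta_k$ and $A_{kj}=\theta_{\min(k,j)}$ for $j\ne k$.

**Definition 2** (Peña, 2001). A square matrix is a *B-matrix* if the mean of each row is positive and strictly larger than every off-diagonal entry of that row.

Set $c_N=2\eta_N$ and, for $k=N-1,\dots,1$,

$$
a_k=2\eta_k-\theta_k,\qquad b_k=c_{k+1}-\theta_k,\qquad
c_k=\theta_k+\frac{a_kb_k}{a_k+b_k},\qquad \rho_k=\frac{a_k}{a_k+b_k}.
\tag{1}
$$

**Proposition 1.** *Suppose that $A$ is a B-matrix. Then $a_k,b_k>0$ for all $k<N$, and every admissible strategy satisfies*

$$
\mathcal C(\xi)=\frac{c_1Q^2}{2}+\frac12\sum_{k=1}^{N-1}(a_k+b_k)\,\mathbb E\big[(\zeta_k-\rho_k\zeta_{k-1})^2\big].
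\tag{2}
$$

*The problem is strongly well-posed. Its solution is $\zeta_k^\star=Q\rho_1\cdots\rho_k$ for $k<N$, which is deterministic, sells a positive amount in every period, and has positive cost.*

This contains Proposition 4 of PLE. No monotonicity of $\theta$ or $\eta$ is assumed. Financially, $\rho_k$ is the fraction of her current position that the trader keeps in period $k$.

### 2.2. Continuous time

Let $\theta,\eta\in C^1([0,T])$. As in PLE, the admissible inventories are the deterministic paths

$$
\Xi(Q)=\{\zeta\in C^2([0,T]):\ \zeta_0=Q,\ \zeta_T=0\},
$$

and the trader maximizes the expected cash in excess of the initial value of her position,

$$
\mathcal J(\zeta)=\int_0^T\big(\theta_t\zeta_t\dot\zeta_t-\eta_t\dot\zeta_t^2\big)\,dt .
$$

An *extremal point* is a path $\zeta\in\Xi(Q)$ that solves the Euler–Lagrange equation

$$
\frac{d}{dt}\big(2\eta_t\dot\zeta_t\big)=\dot\theta_t\,\zeta_t .
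\tag{3}
$$

Continuity in Definition 1 refers here to the $C^1$ norm for the coefficients and the $C^2$ norm for the solution.

## 3. Well-posedness in continuous time

### 3.1. Existence, optimality and monotonicity

Put

$$
\bar\eta=\min_{[0,T]}\eta_t,\qquad
\bar\theta=\max_{[0,T]}\max\{-\dot\theta_t,0\},\qquad
\gamma=\frac{\bar\theta}{2\bar\eta}.
$$

Let $u\in C^2([0,T])$ be the solution of the linear equation (3) with $u_T=0$ and $\dot u_T=-1$.

**Proposition 2.** *Suppose that $\sqrt\gamma\,T<\pi$. Then:*

1. *$u>0$ on $[0,T)$, and $\zeta^\star=Qu/u_0$ is the only extremal point.*
2. *$\zeta^\star$ is the unique global maximizer of $\mathcal J$ on $\Xi(Q)$, and the problem is well-posed.*
3. *If moreover $\sqrt\gamma\,T\le\pi/2$, the problem is strongly well-posed.*

Parts 1 and 2 contain Propositions 11 and 12 of PLE, with unique solvability now a conclusion. We read "weakly well-posed" in their Proposition 11 as making no assertion about monotonicity, since constant coefficients satisfy its hypothesis and give a constant selling rate.

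The two thresholds have different financial meanings. Below $\pi$, the trader has a well-defined optimum and never goes short. Up to $\pi/2$, she also never buys. The second case includes every non-decreasing $\theta$, for which $\gamma=0$.

### 3.2. An integral condition

Proposition 9 of PLE proposes a separate criterion for unique solvability, equivalent to

$$
\max\Big\{\int_0^T\frac{|\dot\theta_t|}{2\eta_t}\,dt,\ \int_0^T\frac{|\dot\eta_t|}{\eta_t}\,dt\Big\}<\log3 .
\tag{4}
$$

Proposition 2 does not need it. For arbitrary horizons this criterion is in fact insufficient, as Example 2 shows. It is valid for $T\le1$, which covers the value $T=1$ used in the numerical study of PLE.

**Proposition 3.** *If $T\le1$ and (4) holds, then conclusions 1 and 2 of Proposition 2 hold.*

## 4. Examples

**Example 1** (The constants are optimal). Following Example 6 of PLE, take $\eta\equiv1$ and $\theta_t=\theta_0-2\gamma t$, with $\gamma>0$ and $\theta_0>2\gamma T$. Then $u_t=\sin(\sqrt\gamma\,(T-t))/\sqrt\gamma$. If $\pi/2<\sqrt\gamma\,T<\pi$, the optimal strategy starts by buying, because

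$$
\dot\zeta^\star_0=-Q\sqrt\gamma\,\cot(\sqrt\gamma\,T)>0 .
$$

Now let $\sqrt\gamma\,T\ge\pi$. Integration by parts gives $\mathcal J(\zeta)=-\theta_0Q^2/2+\int_0^T(\gamma\zeta_t^2-\dot\zeta_t^2)\,dt$. For $\zeta^x_t=Q(1-t/T)+x\sin(\pi t/T)$ we obtain

$$
\mathcal J(\zeta^x)=\mathcal J(\zeta^0)+\frac{2\gamma QT}{\pi}\,x+\frac T2\Big(\gamma-\frac{\pi^2}{T^2}\Big)x^2 .
$$

This tends to $+\infty$ as $x\to+\infty$, so no maximizer exists.

**Example 2** (Condition (4) on a long horizon). In Example 1, take $T=10$ and $\gamma=\pi^2/100$. The two integrals in (4) equal $\pi^2/10$ and $0$, and $\pi^2/10<1<\log3$. Yet $\sqrt\gamma\,T=\pi$, so there is no maximizer. Since $u_0=0$, there is no extremal point either.

## 5. Conclusion

Under either the B-matrix condition or the condition $\sqrt\gamma\,T<\pi$, a scalar Riccati equation can be solved backwards over the whole trading interval. Its solution turns the cost into a constant plus squares and displays the optimal strategy. The direction of trading is then given by a sign: that of $a_k$ and $b_k$ in discrete time, and that of the Riccati function in continuous time. The discrete argument relies on the particular form of the impact matrix, and does not reprove the theorems of Peña and Christensen for general B-matrices.

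## Appendix A. Proofs

### A.1. Discrete time model

#### Proof of Proposition 1

*Step 1: positivity.* For $1\le k<N$ put

$$
m_k=\max_{j\le k}\theta_j,\qquad D_k=Nm_k-\sum_{j\le k}\theta_j-(N-k)\theta_k\ \ge0 .
$$

The B-matrix inequality for row $k$ says that $a_k>D_k$. We prove by backward induction that

$$
\sum_{j\le k}\theta_j+(N-k)\,c_{k+1}>Nm_k .
\tag{5}
$$

For $k=N-1$, this is the B-matrix inequality for row $N$. Suppose that (5) holds for some $k$, that is, $(N-k)b_k>D_k$. Then $a_k,b_k>0$, so $c_k$ is defined and exceeds $\theta_k$. By (1),

$$
\frac{D_k}{c_k-\theta_k}=\frac{D_k}{a_k}+\frac{D_k}{b_k}<1+(N-k).
$$

This rearranges to $\sum_{j<k}\theta_j+(N-k+1)c_k>Nm_k$. If $k>1$, then $m_k\ge m_{k-1}$ gives (5) for $k-1$. Hence $a_k,b_k>0$ for all $k<N$.

*Step 2: completing the square.* Summation by parts gives

$$
QS_0+\sum_{k=1}^N\xi_kS_{k-1}=-\sum_{k=1}^{N-1}\zeta_k(\theta_k\xi_k+\varepsilon_k).
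$$

Since $\zeta_k$ is bounded and $\mathcal F_{k-1}$-measurable, $\mathbb E[\zeta_k\varepsilon_k]=0$. Using $\xi_N=-\zeta_{N-1}$, we get

$$
2\,\mathcal C(\xi)=\mathbb E\Big[\sum_{k=1}^{N-1}\big(2\eta_k\xi_k^2-2\theta_k\xi_k\zeta_k\big)+c_N\zeta_{N-1}^2\Big].
$$

Because $\xi_k=\zeta_k-\zeta_{k-1}$,

$$
\begin{aligned}
2\eta_k\xi_k^2-2\theta_k\xi_k\zeta_k+c_{k+1}\zeta_k^2
&=\theta_k\zeta_{k-1}^2+a_k\xi_k^2+b_k\zeta_k^2\\
&=c_k\zeta_{k-1}^2+(a_k+b_k)(\zeta_k-\rho_k\zeta_{k-1})^2 .
\end{aligned}
$$

When we sum over $k$, the terms containing $c_k$ telescope, and (2) follows.

By (2), the minimal cost is $c_1Q^2/2>0$. It is attained exactly when $\zeta_k=\rho_k\zeta_{k-1}$ almost surely for all $k<N$. Since $0<\rho_k<1$, we have $Q>\zeta_1^\star>\dots>\zeta^\star_{N-1}>\zeta_N^\star=0$. Finally, the B-matrix condition is open and the denominators in (1) are positive, so $\zeta^\star$ depends continuously on the data. ∎

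### A.2. Continuous time model

Since $u_T=0$ and $\dot u_T=-1$, there is a smallest $s\in[0,T)$ such that $u>0$ on $(s,T)$. To show that $u>0$ on $[0,T)$, it suffices to exclude $u_s=0$. On $(s,T)$, equation (3) shows that $r=-2\eta\dot u/u$ satisfies

$$
\dot r=\frac{r^2}{2\eta}-\dot\theta,\qquad \lim_{t\uparrow T}r_t=+\infty .
\tag{6}
$$

#### Proof of Proposition 2

*Step 1: positivity.* Let $\omega=\max\{\sqrt\gamma,\pi/(2T)\}$ and $\kappa=2\bar\eta\omega$. Then $\omega T<\pi$, and (6) gives $\dot r\le(r^2+\kappa^2)/(2\bar\eta)$. The angle $\alpha=\operatorname{arccot}(r/\kappa)\in(0,\pi)$ tends to $0$ at $T$, and

$$
-\dot\alpha=\frac{\kappa\,\dot r}{r^2+\kappa^2}\le\omega,
\qquad\text{so}\qquad
\alpha_t\le\omega T<\pi\quad\text{on }(s,T).
\tag{7}
$$

If $u_s=0$, then $\dot u_s>0$, since a nonzero solution cannot vanish together with its derivative. Thus $r_t\to-\infty$ and $\alpha_t\to\pi$ as $t\downarrow s$, contradicting (7). Hence $u>0$ on $[0,T)$.

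Every solution of (3) that vanishes at $T$ is a multiple of $u$, which proves part 1.

*Step 2: completing the square.* Let $\zeta\in\Xi(Q)$. By (6), on $[0,T)$,

$$
\eta\dot\zeta^2-\theta\zeta\dot\zeta+\frac12\frac{d}{dt}\big[(\theta+r)\zeta^2\big]
=\eta\Big(\dot\zeta+\frac{r\zeta}{2\eta}\Big)^2
=\eta u^2\Big(\frac{d}{dt}\frac{\zeta}{u}\Big)^2 .
$$

As $t\uparrow T$ we have $\zeta_t/u_t\to-\dot\zeta_T$. Hence $r\zeta$ stays bounded and $(\theta+r)\zeta^2\to0$. Integrating gives

$$
\mathcal J(\zeta)=-\frac{(\theta_0+r_0)Q^2}{2}-\int_0^T\eta u^2\Big(\frac{d}{dt}\frac{\zeta}{u}\Big)^2dt .
$$

So $\mathcal J$ is maximal exactly when $\zeta/u$ is constant, that is, when $\zeta=Qu/u_0$.

The hypothesis is open in the $C^1$ norm. Moreover $u$ solves a linear initial value problem, so it depends continuously in $C^2$ on $(\theta,\eta)\in C^1\times C^1$. Since $u_0>0$, the maximizer $Qu/u_0$ depends continuously on the data. This proves part 2.

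For part 3, suppose that $\sqrt\gamma\,T\le\pi/2$. Then $\omega T=\pi/2$, so (7) gives $r\ge0$, and therefore $\dot u\le0$. ∎

#### Proof of Proposition 3

The proofs of parts 1 and 2 above used the hypothesis only to obtain $u>0$ on $[0,T)$, and through its openness. Condition (4) is also open, so it remains to exclude $u_s=0$. We adapt the classical argument for Lyapunov's inequality (on that inequality, see Hartman, 1964, Chapter XI).

Suppose that $u_s=0$, and let $u$ attain its maximum over $[s,T]$ at $\tau\in(s,T)$. Let $I_-$ and $I_+$ be the integrals of $|\dot\theta|/(2\eta)$ over $[s,\tau]$ and $[\tau,T]$. By (4), any two values of $\eta$ have ratio at most $3$. Since $\dot u_\tau=0$, equation (3) gives $2\eta_t\dot u_t=\int_\tau^t\dot\theta_vu_v\,dv$. Hence $|\dot u|\le3u_\tau I_-$ on $[s,\tau]$ and $|\dot u|\le3u_\tau I_+$ on $[\tau,T]$.

Integrating these bounds and using $u_s=u_T=0$, we obtain $1\le3(\tau-s)I_-$ and $1\le3(T-\tau)I_+$. Therefore

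$$
I_-+I_+\ge\frac13\Big(\frac1{\tau-s}+\frac1{T-\tau}\Big)\ge\frac{4}{3(T-s)}\ge\frac43>\log3,
$$

which contradicts (4). ∎
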